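# Optimal Primal-Dual Acceleration for Bilinear Saddle-Point Problems with Polyhedral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilinear saddle-point problems with polyhedral constraints on both variables and convex costs whose gradients are globally $\ell$-Lipschitz. We design an explicit first-order algorithm whose duality gap, after an initial phase, is $\mathcal O(\kappa^2\ell/N^2)$ after $N$ projections and matrix-vector products. The condition number $\kappa$ depends only on the coupling matrix and the faces of the polyhedra. No strict convexity, rank condition or constraint qualification is needed. For $\kappa\ge3$ and high accuracy, the numbers of gradients and of matrix-vector products are both optimal among linear-span methods, up to absolute constants. We also obtain $\mathcal O(1/N^2)$ rates in communication rounds for distributed optimization and two-network zero-sum games with local polyhedral constraints.

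## I. INTRODUCTION

Constrained bilinear saddle-point problems (BSPPs) include convex programs with linear inequalities, matrix games with smooth convex terms, and total-variation regularization. They also describe optimization and games over networks in which each agent has a private constraint set. Large instances call for explicit methods, which use only gradients, projections, and products with the coupling matrix $H$.

Building on accelerated mirror descent [2], Li, Zeng and Pavel [1] designed continuous-time dynamics that solve constrained BSPPs at the rate $\mathcal O(1/t^2)$. They reported that a discretization appeared to remain accelerated, and left its analysis open. The question matters because the gains of their dynamics grow with $t$, so elapsed time does not measure work. Moreover, Ouyang and Xu [3] proved an $\Omega(1/N)$ lower bound for $N$ explicit steps, when the constants involve $H$ only through its norm. The method of [4] matches this bound. Faster discretizations such as [5] solve a subproblem involving $H$ at every step.

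The lower bound can be avoided by using more information about $H$. Optimal linear rates are known for strongly convex problems with equality constraints [6] or a full-rank coupling [7], and for unconstrained BSPPs [8]. The work closest to ours is that of Condat, Sadiev and Richtárik [9]. They obtain $\mathcal O(1/N^2)$ with an explicit method when the primal variable is unconstrained and the dual problem is strongly convex. This covers a strongly convex dual cost, an injective $H$, and equality constraints. Even a box constraint on the primal variable can destroy the dual strong convexity in the last two cases.

For linear programs, restarted primal-dual methods converge linearly, but their rate depends on the cost and the right-hand side [10]. Cole, Hertrich, Tao and Végh [11] made this dependence logarithmic, with a bound cubic in a circuit imbalance measure of the matrix. These results do not cover nonlinear costs. We know of no explicit $\mathcal O(1/N^2)$ method for merely convex costs and polyhedral constraints on both variables whose rate constant depends on the costs only through their smoothness.

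Our contributions are as follows. All of them concern polyhedral constraints and convex costs with globally $\ell$-Lipschitz gradients.

a) We design an explicit algorithm that reaches duality gap $\varepsilon$ against all feasible points within distance $D$ of the start. For small $\varepsilon$, it uses $\mathcal O(\sqrt{\ell D^2/\varepsilon})$ gradients and $\mathcal O(\kappa\sqrt{\ell D^2/\varepsilon})$ projections and matrix-vector products. There is no logarithmic factor in $\varepsilon$, and $\kappa$ is finite for all polyhedra.

b) We show that both counts are optimal among linear-span methods when $\kappa\ge3$ and $\varepsilon$ is small.

c) For the two network problems of [1], with polyhedral local sets, we obtain $\mathcal O(1/N^2)$ objective error and disagreement in $\mathcal O(N)$ communication rounds.

Section II collects preliminaries, and Section III presents the problem and the algorithm. Section IV gives the upper and lower bounds. Section V treats the network problems, and Section VI concludes.

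## II. PRELIMINARY BACKGROUND

We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_\Omega$ for the projection onto a closed convex set $\Omega$, and $\mathcal N_\Omega$ for its normal cone. A *face space* of a polyhedron is the linear subspace parallel to one of its nonempty faces. The polyhedron itself counts as a face.

If $e\ge0$ has an $M$-Lipschitz gradient on the whole space, the descent lemma gives
$$\|\nabla e(x)\|^2\le 2Me(x),\qquad e(x')\le 2e(x)+M\|x'-x\|^2. \tag{1}$$

We use the following bound for Halpern's iteration.

**Lemma 1** (Lieder [12]). Let $T$ be a nonexpansive map on a Hilbert space with a fixed point $\hat z$. If $z^{j+1}=\frac1{j+2}z^0+\frac{j+1}{j+2}Tz^j$, then $\|z^j-Tz^j\|\le 2\|z^0-\hat z\|/(j+1)$.

For a connected undirected graph, $E$ denotes an oriented node-edge incidence matrix. The smallest positive and the largest eigenvalues of the Laplacian $EE^{\rm T}$ are $\lambda_2$ and $\lambda_{\max}$.

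## III. PROBLEM SETUP AND ALGORITHM

### A. Problem Formulation

Consider
$$\min_{x\in X}\ \max_{y\in Y}\ L(x,y):=F(x)+x^{\rm T}Hy-G(y). \tag{2}$$

**Assumption 1.** The sets $X\subset\mathbb R^p$ and $Y\subset\mathbb R^q$ are nonempty polyhedra. The functions $F$ and $G$ are convex, with $\ell$-Lipschitz gradients on $\mathbb R^p$ and $\mathbb R^q$, where $\ell>0$. Numbers $h\ge\sigma>0$ are given such that $\|H\|\le h$ and, for all face spaces $U$ of $X$ and $V$ of $Y$, every nonzero singular value of $P_UHP_V$ is at least $\sigma$.

We put $\kappa=h/\sigma$. A *basic operation* consists of at most one application of each of $H$, $H^{\rm T}$, $P_X$ and $P_Y$, and a bounded number of vector additions and scalings.

**Remark 1.** A valid $\sigma$ always exists, because there are finitely many faces. It is independent of $F$ and $G$, and remains valid for direct products of copies of $(H,X,Y)$. Without constraints, one can take the smallest nonzero singular value of $H$.

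For boxes and a nonzero totally unimodular $H$, one can take $\sigma=1/\min\{p,q\}$. Indeed, a submatrix of rank $n$ contains an invertible $n\times n$ block whose inverse has entries in $\{0,\pm1\}$, and singular values interlace. For general data, $\kappa$ may be exponentially large in the dimension.

Let $Z=X\times Y$, $z=(x,y)$, $R(z)=F(x)+G(y)$, and $Sz=(Hy,-H^{\rm T}x)$. The map $S$ is skew-symmetric. The gap of $\bar z$ against $z$ is
$$\Gamma(\bar z,z):=L(\bar x,y)-L(x,\bar y)=R(\bar z)-R(z)-\langle S\bar z,z\rangle. \tag{3}$$
Taking $z$ to be a saddle point gives the gap studied in [1]. Taking the supremum over $Z$ gives the full duality gap.

### B. Accelerated Algorithm Design

With Euclidean generating functions, $r=2$ and $A(t)=t^2/4$, the dynamics of [1] read
$$\tfrac{\rm d}{{\rm d}t}(Az)=\dot A\,\tilde z,\qquad \dot w=-\dot A\,[\nabla R(z)+S\tilde z+w-\tilde z],\qquad \tilde z=P_Z(w).$$
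We keep this structure. Start from $A_0=0$ and $z_0=w_0\in Z$. Step $k$ selects a weight $a_k>0$, a point $\tilde z_k\in Z$, and an affine function $m_k$ with $m_k\le R$ everywhere. With $\xi_k=\nabla m_k$, it sets
$$\begin{aligned}
A_k&=A_{k-1}+a_k,\qquad \tau_k=a_k/A_k,\\
z_k&=(1-\tau_k)z_{k-1}+\tau_k\tilde z_k,\\
w_k&=P_Z\big(w_{k-1}-a_k(\xi_k+S\tilde z_k)\big).
\end{aligned}\tag{4}$$

The selection uses quadratic subproblems. Given $\mu,\nu>0$, a center $w=(w^x,w^y)$ and data $\xi=(u,v)$, define
$$\Lambda_\xi(x,y)=\tfrac\mu2\|x-w^x\|^2+u^{\rm T}x+x^{\rm T}Hy-v^{\rm T}y-\tfrac\nu2\|y-w^y\|^2. \tag{5}$$
Let $\hat z(\xi)=(\hat x(\xi),\hat y(\xi))$ be its unique saddle point on $Z$, and $W(\xi)$ its saddle value. Lemma 3 provides a routine $\mathrm{Solve}(\Lambda_\xi,z^0,\delta)$ that returns the exact saddle point $\hat z(\xi')$ for nearby data:
$$\|\xi'-\xi\|\le\delta\sigma\|z^0-\hat z(\xi)\|. \tag{6}$$
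In step $k$, we use (5) with $w=w_{k-1}$ and $\mu=\nu=1/a_k$. There are two kinds of steps.

**Short step.** Take $a_k=k/(4\ell)$. Let $m_k$ be the linearization of $R$ at $(1-\tau_k)z_{k-1}+\tau_kw$, and let $\tilde z_k=\mathrm{Solve}(\Lambda_{\xi_k},w,\mu/(3\sigma))$.

**Long step.** Define
$$\theta=\tfrac1{72},\qquad \tau=\min\{\tfrac12,\theta\sigma/\ell\},\qquad M=\tau\ell.$$
Take $a_k=\tau A_{k-1}/(1-\tau)$, so that $\tau_k=\tau$. Put
$$\alpha=\theta\mu,\qquad \beta=\theta\sigma^2/M,\qquad \delta=\theta\mu^2/\sigma^2,\qquad \ell'=2M/\alpha.$$
Let $F_\tau(x)=F((1-\tau)x_{k-1}+\tau x)/\tau$, and define $G_\tau$ likewise. Both have $M$-Lipschitz gradients.

1. Compute $\xi^\circ=(u^\circ,v^\circ)=\nabla R(z_{k-1})$ and $z^\circ=(x^\circ,y^\circ)=\mathrm{Solve}(\Lambda_{\xi^\circ},w,\delta)$.

2. Consider (2) with the two costs
$$F_\tau(x)+\tfrac\mu2\|x-w^x\|^2,\qquad \langle v^\circ,y\rangle+\tfrac\mu2\|y-w^y\|^2.$$
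In the variables $(\sqrt\alpha\,x,\sqrt\beta\,y)$, make a separate run of $\lceil\sqrt{8\ell'}\rceil$ short steps from $(w^x,y^\circ)$, with constants $\ell'$, $h/\sqrt{\alpha\beta}$ and $\sigma/\sqrt{\alpha\beta}$. Let $(\bar x,y')$ be its last iterate in the original variables. Let $m_F$ be the average of the linearizations of $F_\tau$ that it used, weighted by its step weights, and let $u=\nabla m_F$.

3. Repeat part 2 with the players exchanged, using $G_\tau$, $u^\circ$ and $x^\circ$. This gives $\bar y$, $m_G$ and $v=\nabla m_G$. Put $\xi=(u,v)$.

4. Let $\tilde x$ be the $x$-part of $\mathrm{Solve}(\Lambda_\xi+\frac M2\|x-\bar x\|^2,w,\delta)$. Let $\tilde y$ be the $y$-part of $\mathrm{Solve}(\Lambda_\xi-\frac M2\|y-\bar y\|^2,w,\delta)$. Up to constants, both functions have the form (5) with other weights and centers.

5. Set $\tilde z_k=(\tilde x,\tilde y)$, and define $m_k$ by
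$$m_k((1-\tau)z_{k-1}+\tau z)=\tau\,(m_F(x)+m_G(y)).$$
Then $m_k\le R$ and $\xi_k=\xi$.

**The algorithm** takes $k_0=\lceil3/\tau\rceil$ short steps, followed by long steps. Since $A_{k_0}\ge k_0^2/(8\ell)\ge1/(\tau^2\ell)$, every long step satisfies
$$\mu\le M\le\theta\sigma. \tag{7}$$

**Remark 2.** Short steps alone would lose a squared logarithm in the operation count. A long step makes only three high-accuracy solves, however many gradients it uses. Between these solves, each player works against the frozen gradient of the other. Lemma 2(iii) below controls the resulting error.

The relative-error analysis follows the hybrid proximal extragradient method [13]. The contracted costs $F_\tau,G_\tau$ are as in [14], and counting gradients separately from other operations follows gradient sliding [15].

## IV. MAIN RESULTS

We first show that each player's solution is insensitive to the other player's data, however small $\mu$ and $\nu$ are. This is a proximity estimate in the spirit of Hoffman [16].

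**Lemma 2.** Under Assumption 1, the following hold for all $\mu,\nu>0$.

(i) $\|\hat z(\xi)-\hat z(\xi')\|\le\|\xi-\xi'\|/\min\{\mu,\nu\}$.

(ii) The maps $\hat x(u,\cdot)$ and $\hat y(\cdot,v)$ are $(1/\sigma)$-Lipschitz.

(iii) $|W(u',v')-W(u,v')-W(u',v)+W(u,v)|\le\|u-u'\|\,\|v-v'\|/\sigma$.

*Proof:* The point $\hat z(\xi)$ is the zero of
$$\mathcal A_\xi(z)=\xi+\big(\mu(x-w^x),\nu(y-w^y)\big)+Sz+\mathcal N_Z(z).$$
Strong monotonicity of this operator gives (i).

The points $\hat x$ and $\hat y$ lie in the relative interiors of two faces. Hence $\hat z$ is also the saddle point of $\Lambda_\xi$ on the affine hulls of these faces. For a fixed pair of faces, that saddle point is affine in $\xi$. Let $U,V$ be their face spaces and $K=P_UHP_V$. If only $v$ changes, then
$$\mu\Delta x+K\Delta y=0,\qquad \nu\Delta y-K^{\rm T}\Delta x=-P_V\Delta v,$$
so $\Delta x=(\mu\nu I+KK^{\rm T})^{-1}K\Delta v$. The nonzero singular values of this matrix are $s/(\mu\nu+s^2)$ with $s\ge\sigma$, and are at most $1/\sigma$.

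Thus $\hat x(u,\cdot)$ is a continuous selection from finitely many $(1/\sigma)$-Lipschitz affine maps. On a segment, two such maps agree everywhere or at no more than one point. The segment therefore splits into finitely many intervals, on each of which $\hat x$ equals one of the maps. This proves (ii) for $\hat x$. The case of $\hat y$ is symmetric.

Finally, $W(\cdot,v)$ is concave with the continuous supergradient $\hat x(\cdot,v)$, so $\nabla_uW=\hat x$. Integrating from $u$ to $u'$ and using (ii) gives (iii). $\square$

The next lemma is proved in the Appendix.

**Lemma 3.** Under Assumption 1, there is a routine that satisfies (6) and uses $\mathcal O(\kappa\log^2(2+1/\delta))$ basic operations, uniformly in $\mu,\nu,w,\xi$ and $z^0$.

Call step $k$ of (4) *admissible* if $\Delta_k\le0$, where
$$\begin{aligned}\Delta_k={}&A_k(R-m_k)(z_k)-A_{k-1}(R-m_k)(z_{k-1})\\&+\max_{z\in Z}\big\{a_k\langle\xi_k+S\tilde z_k,\tilde z_k-z\rangle-\tfrac12\|z-w_{k-1}\|^2\big\}.\end{aligned}\tag{8}$$
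Admissible steps preserve a discrete form of the Lyapunov estimate in [1].

**Lemma 4.** Suppose steps $1,\dots,k$ are admissible, and let $\bar m=A_k^{-1}\sum_{j\le k}a_jm_j$. Then, for all $z\in Z$,
$$\Gamma(z_k,z)\le R(z_k)-\bar m(z)-\langle Sz_k,z\rangle\le\frac{\|z-z_0\|^2}{2A_k}. \tag{9}$$

*Proof:* The function maximized in $\Delta_j$ is $1$-strongly concave, and its maximizer is $w_j$. Since $m_j$ is affine and $S$ is skew-symmetric,
$$\begin{aligned}
&A_jR(z_j)-A_{j-1}R(z_{j-1})-a_jm_j(z)-a_j\langle S\tilde z_j,z\rangle\\
&=A_j(R-m_j)(z_j)-A_{j-1}(R-m_j)(z_{j-1})+a_j\langle\xi_j+S\tilde z_j,\tilde z_j-z\rangle\\
&\le\tfrac12\|z-w_{j-1}\|^2-\tfrac12\|z-w_j\|^2.
\end{aligned}$$
Sum over $j$, and use $A_kz_k=\sum_ja_j\tilde z_j$ and $\bar m\le R$. $\square$

**Lemma 5.** Under Assumption 1, all steps in a run of short steps are admissible, and $A_k=k(k+1)/(8\ell)$. Step $k$ uses one gradient and $\mathcal O(\kappa\log^2(2+\sigma k/\ell))$ basic operations.

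*Proof:* Write $a=a_k$ and $\tilde z=\tilde z_k=\hat z(\xi_k-r)$. By (6) and Lemma 2(i),
$$3a\|r\|\le\|w-\hat z(\xi_k)\|\le\|w-\tilde z\|+a\|r\|,$$
so $a\|r\|\le\frac12\|\tilde z-w\|$. The optimality condition for $\tilde z$ gives, for $z\in Z$,
$$a\langle\xi_k+S\tilde z,\tilde z-z\rangle\le\langle ar-(\tilde z-w),\tilde z-z\rangle.$$
Maximizing over the whole space bounds the last term of (8) by
$$\tfrac12\|ar\|^2-\tfrac12\|\tilde z-w\|^2\le-\tfrac38\|\tilde z-w\|^2.$$
The first term is at most $\frac{\ell a^2}{2A_k}\|\tilde z-w\|^2\le\frac14\|\tilde z-w\|^2$, and the second is nonpositive. The cost follows from Lemma 3. $\square$

The following lemma is the core of the analysis.

**Lemma 6.** Under Assumption 1 and (7), a long step is admissible. It uses $\mathcal O(\sqrt{M/\mu})$ gradients and $\mathcal O\big(\kappa(\sqrt{M/\mu}+\log^2(\sigma/\mu))\big)$ basic operations.

*Proof:* The rescaling in part 2 preserves the face spaces and divides $H$ by $\sqrt{\alpha\beta}$. The rescaled costs have smoothness constants $(M+\mu)/\alpha$ and $\mu/\beta$. Both are at most $\ell'$, because $\mu\le M$ and $\alpha\le\beta$. Hence Lemma 5 applies to this run, with the same $\kappa$.

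The run has $n\le3\sqrt{\ell'}$ steps, and
$$\frac{\sigma}{\sqrt{\alpha\beta}}\cdot\frac n{\ell'}\le\frac3{\sqrt{2\theta}}=18.$$
Each of its steps therefore costs $\mathcal O(\kappa)$. The same holds in part 3. Applying Lemma 3 to parts 1 and 4 gives the stated counts.

For admissibility, define
$$\rho=\|\hat z(\xi)-w\|,\qquad d=\|\xi-\xi^\circ\|,\qquad \Theta=\mu\rho^2+d^2/M.$$
Let $e_F=F_\tau-m_F\ge0$ and $e_G=G_\tau-m_G\ge0$. We bound all errors in terms of $\Theta$.

*Step 1: the starting point.* Let $\epsilon=\|z^\circ-\hat z(\xi^\circ)\|$. By (6) and Lemma 2(i), $\epsilon\le\theta(\mu/\sigma)(\rho+d/\mu)$. Since $\mu\le M$, it follows that $\sigma^2\epsilon^2/M\le2\theta^2\Theta$.

*Step 2: $\bar x$ is an approximate supergradient of $W(\cdot,v)$ at $u$.* The run in part 2 has total weight at least one. The linearizations of its quadratic terms lie below those terms. Thus (9) gives, for all $(x,y)\in Z$,
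$$e_F(\bar x)+\Lambda_{u,v^\circ}(\bar x,y)-\Lambda_{u,v^\circ}(x,y')\le\tfrac\alpha2\|x-w^x\|^2+\tfrac\beta2\|y-y^\circ\|^2. \tag{10}$$
For any $s\in\mathbb R^p$, take $x=\hat x(u,v^\circ)$ and $y=\hat y(u+s,v^\circ)$. The saddle inequalities give
$$\Lambda_{u,v^\circ}(\bar x,y)\ge W(u+s,v^\circ)-s^{\rm T}\bar x,\qquad \Lambda_{u,v^\circ}(x,y')\le W(u,v^\circ).$$
Lemma 2(ii) gives $\|x-w^x\|\le\rho+d/\sigma$ and $\|y-y^\circ\|\le(d+\|s\|)/\sigma+\epsilon$. Replacing $v^\circ$ by $v$ through Lemma 2(iii), we obtain
$$\begin{aligned}&e_F(\bar x)+W(u+s,v)-W(u,v)-s^{\rm T}\bar x\\&\quad\le\frac{\theta\mu}2\Big(\rho+\frac d\sigma\Big)^2+\frac\theta{2M}(d+\|s\|+\sigma\epsilon)^2+\frac{\|s\|d}\sigma.\end{aligned}$$
By (7) and Step 1, the three terms are at most
$$\theta\Theta,\qquad \tfrac{3\theta}2\big(\Theta+2\theta^2\Theta+\|s\|^2/M\big),\qquad \tfrac\theta2\big(\Theta+\|s\|^2/M\big).$$
Consequently, for every $s$,
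$$e_F(\bar x)+W(u+s,v)-W(u,v)-s^{\rm T}\bar x\le4\theta\Theta+2\theta\|s\|^2/M. \tag{11}$$

*Step 3: the gap of $\tilde x$.* Let $(\tilde x,y'')$ be the first output in part 4. It is exact for some data $\xi-r$, where $r=(r_x,r_y)$. Comparing optimality conditions shows that
$$(\tilde x,y'')=\hat z(u+s,v-r_y),\qquad s=M(\tilde x-\bar x)-r_x.$$
By strong concavity, every $y\in Y$ satisfies
$$\begin{aligned}\Lambda_{u+s,v}(\tilde x,y)&\le\Lambda_{u+s,v}(\tilde x,y'')-r_y^{\rm T}(y-y'')-\tfrac\mu2\|y-y''\|^2\\&\le W(u+s,v)+\|r\|^2/(2\mu).\end{aligned}$$
The second line uses that $\tilde x$ minimizes $\Lambda_{u+s,v}(\cdot,y'')$ on $X$.

Let $g_x=\max_{y\in Y}\Lambda_\xi(\tilde x,y)-W(\xi)\ge0$ and $t=\|\tilde x-\bar x\|$. Combining the last bound with (11) gives
$$e_F(\bar x)+g_x+s^{\rm T}(\tilde x-\bar x)\le4\theta\Theta+2\theta\|s\|^2/M+\|r\|^2/(2\mu).$$
We have $s^{\rm T}(\tilde x-\bar x)\ge\frac34Mt^2-\|r\|^2/M$ and $2\theta\|s\|^2/M\le\frac14(Mt^2+\|r\|^2/M)$. Hence
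$$e_F(\bar x)+g_x+\tfrac12Mt^2\le4\theta\Theta+2\|r\|^2/\mu. \tag{12}$$

To bound $r$, apply the same derivation to the exact saddle point $z^\sharp$ of $\Lambda_\xi+\frac M2\|x-\bar x\|^2$, for which $r=0$. It shows that $z^\sharp=\hat z(u+s^\sharp,v)$ with $\|s^\sharp\|^2\le8\theta M\Theta\le M\Theta$. By Lemma 2(i),
$$\|z^\sharp-w\|\le\rho+\sqrt{M\Theta}/\mu\le2\sqrt{M\Theta}/\mu.$$
Now (6) and (7) yield $\|r\|^2/\mu\le4\theta^2\mu M\Theta/\sigma^2\le4\theta^4\Theta$. The right side of (12) is therefore at most $\frac92\theta\Theta$. By (1), $e_F(\tilde x)\le2e_F(\bar x)+Mt^2$, and so
$$e_F(\tilde x)+2g_x\le9\theta\Theta=\Theta/8. \tag{13}$$

*Step 4: combining the players.* Exchanging the players replaces $H$ by $-H^{\rm T}$ and preserves Assumption 1. Thus $e_G(\tilde y)+2g_y\le\Theta/8$, where $g_y=W(\xi)-\min_{x\in X}\Lambda_\xi(x,\tilde y)$. Put $e=e_F(\tilde x)+e_G(\tilde y)$ and $g=g_x+g_y$. Then $e+2g\le\Theta/4$.

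By (5) and the definition of $m_k$,
$$\frac{\Delta_k}{a_k}=e-\frac{1-\tau}\tau(R-m_k)(z_{k-1})+g-\frac\mu2\|\tilde z_k-w\|^2.$$
Applying (1) to $R-m_k$ gives
$$\frac{1-\tau}\tau(R-m_k)(z_{k-1})\ge\frac{(1-\tau)d^2}{2\tau\ell}\ge\frac{d^2}{4M}.$$
Strong convexity-concavity gives $g\ge\frac\mu2\|\tilde z_k-\hat z(\xi)\|^2$, and hence $\frac\mu2\|\tilde z_k-w\|^2\ge\frac\mu4\rho^2-g$. Therefore $\Delta_k/a_k\le e+2g-\Theta/4\le0$. $\square$

We can now establish the convergence rate.

**Theorem 1.** Suppose Assumption 1 holds, and let $\omega=\log(2+\sigma/\ell)$. There is an absolute constant $C$ such that the algorithm has the following properties.

(i) The iterates lie in $Z$, $A_k\to\infty$, and $\Gamma(z_k,z)\le\|z-z_0\|^2/(2A_k)$ for all $k\ge1$ and $z\in Z$.

(ii) The first $k$ steps use at most $C\sqrt{\ell A_k}$ gradients and $C\kappa(\sqrt{\ell A_k}+\omega^3)$ basic operations.

(iii) If $N\ge C\kappa\omega^3$, the last iterate $z_k$ completed within $N$ basic operations satisfies
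$$L(x_k,y)-L(x,y_k)\le\frac{C\kappa^2\ell\,\|z-z_0\|^2}{N^2},\qquad\forall z=(x,y)\in Z.$$

*Proof:* The weights grow geometrically during long steps, so (i) follows from Lemmas 4–6.

For a long step $j$, put $n_j=\sqrt{Ma_j}=\tau\sqrt{\ell A_j}\ge1$. These numbers grow by the factor $(1-\tau)^{-1/2}$, so
$$\sum_{k_0<j\le k}n_j\le\frac{\tau\sqrt{\ell A_k}}{1-\sqrt{1-\tau}}\le2\sqrt{\ell A_k}.$$
There are at most $\sqrt{8\ell A_k}$ initial short steps. This proves the gradient count.

Next, $\sigma/M=\max\{2\sigma/\ell,72\}$, so $\log(\sigma/M)=\mathcal O(\omega)$. Since $\sigma k_0/\ell\le4\sigma/M$, each initial short step costs $\mathcal O(\kappa\omega^2)$. Since $\sigma a_j=(\sigma/M)n_j^2$, long step $j$ costs $\mathcal O(\kappa(n_j+\omega^2))$.

If $\tau<1/2$, then $\omega=\mathcal O(1)$ and (ii) follows. If $\tau=1/2$, then $k_0=6$, and $n_j<\omega^2$ holds for only $\mathcal O(\omega)$ indices. These steps cost $\mathcal O(\kappa\omega^3)$ in total, and (ii) follows again.

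For (iii), enlarge $C$ so that the first step is completed. Step $k+1$ is not completed, and $A_{k+1}\le3A_k$. Thus $N<C_1\kappa(\sqrt{3\ell A_k}+\omega^3)$, where $C_1$ is the constant obtained in (ii). If $N\ge2C_1\kappa\omega^3$, then $A_k\ge N^2/(12C_1^2\kappa^2\ell)$. Now apply (i). $\square$

Stopping once $A_k\ge D^2/(2\varepsilon)$ gives contribution a). If $Z$ is bounded, Theorem 1 controls the full duality gap.

**Remark 3.** Knowledge of $\sigma$ is unnecessary if values of $F$ and $G$ are available, since $\Delta_k$ can then be computed. Fix a target weight, try the guesses $h,h/2,h/4,\dots$, and restart with the next guess whenever $\Delta_k>0$. Lemma 4 certifies any run that finishes, and the first guess not exceeding $\sigma$ succeeds.

The counts in (ii) hold for each guess, whether or not it is valid. A guess of order $2^i\sigma$ costs $\mathcal O\big(2^{-i}\kappa(\sqrt{\ell A_k}+(\omega+i)^3)\big)$ basic operations. Summing over $i$ preserves the order of this count. The gradient count grows by a factor $\mathcal O(\log 2\kappa)$.

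We turn to optimality. A *linear-span method* maintains subspaces of $\mathbb R^p$ and $\mathbb R^q$, both initially zero. For $x$ and $y$ in the current subspaces, it may add $\nabla F(x)$, $Hy$ or $P_X(x)$ to the first, and $\nabla G(y)$, $H^{\rm T}x$ or $P_Y(y)$ to the second. Its output lies in their product. Our algorithm is of this type when $z_0=0$.

**Theorem 2.** Let $\ell>0$, $h\ge3\sigma>0$, and let $K\ge\max\{1,\ell/\sigma\}$ be an integer. There is a problem satisfying Assumption 1, with a saddle point $z^\star\ne0$, that has the following property. If a linear-span method uses at most $K$ gradients, or at most $\kappa K/6$ basic operations, then its output $z$ satisfies
$$\Gamma(z,z^\star)\ge\frac{\ell\|z^\star\|^2}{432K^2}.$$

The proof, given in the Appendix, adapts the path construction of [17], [6]. The theorem shows that both counts in Theorem 1(ii) are optimal up to absolute constants when $\kappa\ge3$ and $\sqrt{\ell A_k}$ exceeds a constant multiple of $\max\{\ell/\sigma,\omega^3\}$.

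## V. DISTRIBUTED APPLICATIONS

Once $\ell$, $h$ and $\sigma$ are given, all scalar parameters of the algorithm are fixed in advance. The iterates require no global norms, inner products or function values. Agents who know these three constants can therefore run it locally.

### A. Constrained Distributed Optimization

Let $n\ge2$ agents communicate over a connected undirected graph. With $\mathbf E=E\otimes I_p$ and $\Omega=\Omega_1\times\dots\times\Omega_n$, they solve
$$\min\ f(\mathbf x)=\sum\nolimits_if_i(x_i)\quad{\rm s.t.}\quad\mathbf E^{\rm T}\mathbf x=0,\ \ \mathbf x\in\Omega. \tag{14}$$

**Assumption 2.** Each $\Omega_i\subset\mathbb R^p$ is a polyhedron, each $f_i$ is convex with an $\ell$-Lipschitz gradient on $\mathbb R^p$, and (14) has a solution $\mathbf x^\star$.

Apply the algorithm to $f(\mathbf x)+\mathbf x^{\rm T}\mathbf E\mathbf y$, with free edge variables $\mathbf y$ and $\mathbf y_0=0$. A basic operation takes one local projection and at most two rounds of neighbor communication. A multiplier $\mathbf y^\star$ exists because all constraints are polyhedral.

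Let $\mathcal C$ be the consensus subspace. Let $\vartheta\in(0,1]$ satisfy ${\rm dist}(\mathbf x,\mathcal C)\ge\vartheta\,{\rm dist}(\mathbf x,U\cap\mathcal C)$ for every face space $U$ of $\Omega$ and every $\mathbf x\in U$. Since $\|\mathbf E^{\rm T}\mathbf x\|\ge\sqrt{\lambda_2}\,{\rm dist}(\mathbf x,\mathcal C)$, we may take
$$\sigma=\vartheta\sqrt{\lambda_2},\qquad \kappa=\vartheta^{-1}\sqrt{\lambda_{\max}/\lambda_2}.$$
The factor $\vartheta$ depends only on the local sets.

**Corollary 1.** Suppose Assumption 2 holds. After $N\ge C\kappa\omega^3$ basic operations, the last completed iterate satisfies $\mathbf x\in\Omega$ and
$$\|\mathbf E^{\rm T}\mathbf x\|\le\varepsilon_N,\qquad|f(\mathbf x)-f(\mathbf x^\star)|\le c\,\varepsilon_N,$$
where $c=1+\|\mathbf y^\star\|$ and $\varepsilon_N=C\kappa^2\ell(\|\mathbf x^\star-\mathbf x_0\|^2+c^2)/N^2$.

*Proof:* Apply Theorem 1(iii) against $(\mathbf x^\star,\mathbf y)$, and maximize over $\|\mathbf y\|\le c$. This gives
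$$f(\mathbf x)-f(\mathbf x^\star)+c\|\mathbf E^{\rm T}\mathbf x\|\le\varepsilon_N.$$
The saddle inequality gives $f(\mathbf x)-f(\mathbf x^\star)\ge-\|\mathbf y^\star\|\,\|\mathbf E^{\rm T}\mathbf x\|$. Both bounds follow. $\square$

For comparison, [1, Cor. 1] bounds the objective error and the disagreement by $\mathcal O(1/t)$ in continuous time. It allows general convex sets, but assumes strict convexity and Slater's condition.

### B. Two-Network Bilinear Zero-Sum Games

Let two connected undirected networks have incidence operators $\mathbf E_1$ and $\mathbf E_2$. They play the game with payoff
$$\Pi(\mathbf x,\mathbf y)=\sum\nolimits_if_i(x_i)+\mathbf x^{\rm T}B\mathbf y-\sum\nolimits_jg_j(y_j),$$
subject to $x_i\in X_i$, $y_j\in Y_j$, $\mathbf E_1^{\rm T}\mathbf x=0$ and $\mathbf E_2^{\rm T}\mathbf y=0$. Agents joined by a nonzero block of $B$ can exchange vectors.

**Assumption 3.** All $X_i$ and $Y_j$ are polyhedra, all $f_i$ and $g_j$ are convex with globally $\ell$-Lipschitz gradients, and a Nash equilibrium $(\mathbf x^\star,\mathbf y^\star)$ exists.

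Apply the algorithm to $\Pi+\mathbf x^{\rm T}\mathbf E_1\boldsymbol\lambda-\boldsymbol\eta^{\rm T}\mathbf E_2^{\rm T}\mathbf y$, minimizing over $(\mathbf x,\boldsymbol\eta)$ and maximizing over $(\mathbf y,\boldsymbol\lambda)$. This is (2) with
$$H=\begin{bmatrix}B&\mathbf E_1\\-\mathbf E_2^{\rm T}&0\end{bmatrix}.$$
A basic operation takes a bounded number of communication rounds.

**Corollary 2.** Under Assumption 3, the quantities $\|\mathbf E_1^{\rm T}\mathbf x\|$, $\|\mathbf E_2^{\rm T}\mathbf y\|$ and $|\Pi(\mathbf x,\mathbf y^\star)-\Pi(\mathbf x^\star,\mathbf y)|$ are all $\mathcal O(1/N^2)$ after $N$ basic operations.

*Proof:* The gap against $(\mathbf x^\star,\boldsymbol\eta',\mathbf y^\star,\boldsymbol\lambda')$ equals
$$\Pi(\mathbf x,\mathbf y^\star)-\Pi(\mathbf x^\star,\mathbf y)+\langle\boldsymbol\lambda',\mathbf E_1^{\rm T}\mathbf x\rangle+\langle\boldsymbol\eta',\mathbf E_2^{\rm T}\mathbf y\rangle.$$
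It is nonnegative at the equilibrium multipliers, which exist by polyhedrality. Maximize over a ball of multipliers, as in Corollary 1. $\square$

## VI. CONCLUSION

For smooth convex costs and polyhedral constraints, the accelerated rate of the dynamics in [1] can be attained per explicit operation. The price is the condition number $\kappa$, and at high accuracy the dependence on it is optimal among linear-span methods. The results use Euclidean projections and do not cover curved constraint sets. They concern the algorithm designed here, whose absolute constants have not been tuned, and make no claim about the particular discretization tested in [1].

## APPENDIX

*Proof of Lemma 3:* The construction alternates between perturbing one player's data and correcting the other's. Such use of proximity goes back to Tardos [18]; see also [11].

Consider routines that take data $\xi$, a point $z^0$ and a ratio $\gamma>0$, and return $\xi'$ together with $\hat z(\xi')$. Say that a routine has *accuracy* $(a,b)$ if
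$$\|v'-v\|\le a\sigma\rho_x,\qquad\|u'-u\|\le b\sigma\rho_y$$
whenever $\rho_x=\gamma\rho_y$, $\|x^0-\hat x(\xi)\|\le\rho_x$ and $\|y^0-\hat y(\xi)\|\le\rho_y$. The routine is given only the ratio of the two radii.

*Base routine.* We combine the primal-dual step of [19], in the resolvent form of [20], with Halpern's iteration, as in [21]. Let $s=\gamma/(2h)$, $t=1/(2h\gamma)$, and
$$Q=\begin{bmatrix}I/s&-H\\-H^{\rm T}&I/t\end{bmatrix},\qquad Q_0={\rm diag}(I/s,I/t).$$
Then $\frac12Q_0\preceq Q\preceq\frac32Q_0$. Define $Tz=z^+$ by $Q(z-z^+)\in\mathcal A_\xi(z^+)$. Explicitly,
$$\begin{aligned}
x^+&=P_X\Big(\frac{x+s\mu w^x-s(u+Hy)}{1+s\mu}\Big),\\
y^+&=P_Y\Big(\frac{y+t\nu w^y-tv+tH^{\rm T}(2x^+-x)}{1+t\nu}\Big).
\end{aligned}$$
Thus $T$ costs one basic operation. By monotonicity of $\mathcal A_\xi$, it is nonexpansive in the $Q$-norm. It fixes $\hat z(\xi)$.

Take $n=\lceil162\kappa\rceil$, run $n-1$ Halpern steps from $z^0$ to reach $z$, and put $r=Q(z-Tz)$. Return $\xi'=\xi-r$ and $Tz=\hat z(\xi')$. We have
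$$\|z^0-\hat z(\xi)\|_Q^2\le\tfrac32(\rho_x^2/s+\rho_y^2/t)=6h\rho_x\rho_y.$$
Lemma 1 therefore gives
$$s\|r_x\|^2+t\|r_y\|^2\le\tfrac32\|z-Tz\|_Q^2\le36h\rho_x\rho_y/n^2.$$
Hence $\|r_x\|\le9h\rho_y/n$ and $\|r_y\|\le9h\rho_x/n$. The base routine has accuracy $(\frac1{18},\frac1{18})$ and cost $\mathcal O(\kappa)$.

*Composition.* Take a routine of accuracy $(a,b)$ with $0<a,b\le1$. Run it once, obtaining $(u_1,v_1)$ and $(x_1,y_1)=\hat z(u_1,v_1)$. By Lemma 2(ii),
$$\|x_1-\hat x(u_1,v)\|\le a\rho_x,\qquad\|y^0-\hat y(u_1,v)\|\le(1+b)\rho_y\le2\rho_y.$$
Run it again with data $(u_1,v)$, starting point $(x_1,y^0)$ and ratio $a\gamma/2$. The new data satisfy
$$\|v_2-v\|\le a^2\sigma\rho_x,\qquad\|u_2-u\|\le2b\sigma\rho_y+b\sigma\rho_y.$$
Two calls thus give accuracy $(a^2,3b)$. With the players exchanged, two calls give $(3a,b^2)$.

Applying these two constructions in succession turns accuracy $(\epsilon,\epsilon)$, with $\epsilon\le1/18$, into $(9\epsilon^2,9\epsilon^2)$ using four calls. After $i$ levels, we have used $4^i$ base calls, and the accuracy satisfies $9\epsilon_i=2^{-2^i}$.

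Take $\gamma=1$ and $\rho_x=\rho_y=\|z^0-\hat z(\xi)\|$. Then (6) holds as soon as $2^{-2^i}\le\delta$. The least such $i\ge0$ has $4^i=\mathcal O(\log^2(2+1/\delta))$. $\square$

*Proof of Theorem 2:* Let $b=\lfloor\kappa/3\rfloor\ge\kappa/6$. Take $2K$ disjoint paths of $3b$ nodes each, with node variables $x_{j,i}$ and edge variables $y$. Let $H$ be $h/2$ times their incidence matrix, and let $X,Y$ be the whole spaces. Then $\|H\|\le h$, and the smallest nonzero singular value of $H$ is $h\sin(\pi/(6b))\ge h/(3b)\ge\sigma$.

Set $G=0$ and
$$F(x)=\frac\ell4\sum_{j=0}^{2K}\sum_{i=1}^b(x_{j,2b+i}-x_{j+1,i})^2,$$
with the conventions $x_{0,\cdot}=1$ and $x_{2K+1,\cdot}=0$. Each variable occurs in at most one square, so $\nabla F$ is $\ell$-Lipschitz.

Put $x^\star_{j,i}=1-j/(2K+1)$. Then $H^{\rm T}x^\star=0$, and the entries of $\nabla F(x^\star)$ sum to zero on each path. Hence $Hy^\star=-\nabla F(x^\star)$ has a solution, and $z^\star=(x^\star,y^\star)$ is a saddle point. Taking partial sums along a path gives
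$$\|y^\star\|_\infty\le\frac{b\ell}{h(2K+1)}\le1,$$
so $\|z^\star\|^2\le12bK$.

Say that a node is reached once some generated vector is nonzero there. A gradient evaluation can reach at most one new path. It enters that path in its first third, and, except for the first path, only after the last third of the preceding path has been reached. Crossing the middle third of a path takes at least $b$ products with $H$. Reaching path $K+1$ therefore takes more than $K$ gradients and more than $bK$ basic operations.

Under either budget, the output thus vanishes on paths $K+1,\dots,2K$. Keeping only the terms with $j>K$, we obtain
$$\begin{aligned}\Gamma(z,z^\star)&=F(x)-F(x^\star)-\langle\nabla F(x^\star),x-x^\star\rangle\\&=\frac\ell4\sum_{j,i}\Big(x_{j,2b+i}-x_{j+1,i}-\frac1{2K+1}\Big)^2\\&\ge\frac{\ell bK}{4(2K+1)^2}\ge\frac{\ell\|z^\star\|^2}{432K^2}.\qquad\square\end{aligned}$$
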